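# The Minimax Cost of Learning Invariances from Noisy Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor can be protected against spurious correlations by estimating unstable directions from noisy invariant pairs and projecting them out. For this method, called GRIT, Bai et al. bound the excess target risk by order $(1+\rho)\sqrt{d/k}$, where $d$ is the feature dimension, $k$ the number of pairs, and $\rho$ the shift radius. We improve this bound and prove matching lower bounds. Let $m$ be the unstable dimension. If the stable optimum is unique, unmodified rank-$m$ GRIT achieves $(1+\rho)(\sqrt{m/k}+d/k)$, with constants depending on the source curvature. Adding a ridge penalty gives a guarantee that needs no curvature and is minimax optimal at moderate noise. A second projection, computed from independent pairs in at most $m+1$ dimensions, removes $d$ from every term containing $\rho$. Under Gaussian pair noise, this corrected predictor is minimax optimal at all noise levels.

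## 1 Introduction

Features that predict a label during training can stop doing so after deployment. Invariant pairs help locate such features: their two members share the task content, so their difference points along variation that the predictor should ignore. GRIT (Bai et al., 2025) removes the leading principal directions of these differences and fits a linear predictor on what remains.

The main theorem of Bai et al. converts the largest angle between the true and estimated unstable subspaces into a target-risk bound. They show that the angle is estimated at the optimal rate. Their lower bound on risk, however, concerns one algorithm in dimension two. A predictor uses a single direction of the feature space, and most of the subspace error may never reach it. This leaves a question open: **what is the smallest target risk that any method can guarantee from $k$ noisy pairs?**

The table summarizes our answer at the correct rank, fixed confidence, unit feature and oracle scales, and $\rho\ge1$. Here $\varepsilon\propto k^{-1/2}$ is the pair error per coordinate, and $\mu\ge0$ is the curvature of the stable source risk.

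| Result | Conditions | Excess target risk, up to constants |
|---|---|---|
| Bai et al., Theorem 2 | Assumptions 1–2 | $(1+\rho\lVert\hat w\rVert)\,\varepsilon\sqrt d$ |
| Corollary 2 | Assumptions 1–2 | $\rho\varepsilon\sqrt m+\min\{\varepsilon\sqrt{\rho d},\ \rho d\varepsilon^2/\mu\}$ |
| Theorem 3 | Also Gaussian noise or two pair banks | $\rho\varepsilon\sqrt m+\min\{\varepsilon\sqrt d,\ d\varepsilon^2/\mu\}$ |

Our contributions are as follows.

1. **A sharper guarantee under the same assumptions.** Theorem 1 replaces $d$ by $m$ in the first-order term and eliminates the uncontrolled fitted norm $\|\hat w\|$. It allows dependent noise coordinates and arbitrary signal conditioning.
2. **Dimension-free sensitivity to shift.** Theorem 3 corrects any fitted linear predictor so that its relative unstable component has order $\varepsilon\sqrt m$. No ridge strength reproduces the resulting risk bound (Proposition 2).
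3. **Lower bounds for all procedures.** Theorem 4 shows that the second row is optimal when the noise variance is at most the weakest signal eigenvalue. The third row is optimal under Gaussian noise of any variance.

## 2 Problem Setup: Shift, Pair Noise, and Stable Curvature

We work in the model of Bai et al. Features $z\in\mathbb R^d$ and labels $y\in\{-1,1\}$ have source law $p$ and target law $q$. The risk is $R_p(w)=\mathbb E_p\varphi(yw^\top z)$, where $\varphi(t)=\log(1+e^{-t})$. Unmarked norms are Euclidean or operator norms, and $P_{\mathcal T}$ projects orthogonally onto $\mathcal T$.

**Assumption 1 (Predictive stability).** The source and target have the same conditional law of $y$ given $P_{\mathcal S}z$, for a subspace $\mathcal S$. Its complement $\mathcal U=\mathcal S^\perp$ has dimension $1\le m<d$.

**Assumption 2 (Pair noise).** The pair differences are $\delta_j=u_j+\xi_j$, $j\le k$. The fixed signals $u_j\in\mathcal U$ satisfy $\Sigma:=k^{-1}\sum_ju_ju_j^\top\succeq gP_{\mathcal U}$ with $g>0$. The noises are independent and centered, have covariance $\sigma^2I$ with $\sigma>0$, and obey $\|x^\top\xi_j\|_{\psi_2}\le K\sigma\|x\|$ for all $x$.

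For a failure probability $\eta\in(0,1)$, put

$$
\varepsilon^2=\frac1k\Big(\frac{\sigma^2}{g}+\frac{\sigma^4}{g^2}\Big),\qquad
\alpha=C_K\varepsilon\sqrt{d+\log(1/\eta)},\qquad
\beta=C_K\varepsilon\sqrt{m+\log(1/\eta)}.
$$

The constant $C_K\ge1$ depends only on $K$ and is fixed in Appendix A.1.

**Target shift.** Let $\mathcal Q_\rho$ contain the laws of $(z+\Delta,y)$, where $(z,y)\sim p$ and $\Delta\in\mathcal U$ is any jointly distributed vector with $\mathbb E\Delta\Delta^\top\preceq\rho^2P_{\mathcal U}$. The *bridge* $\breve q$ draws $(P_{\mathcal S}z,y)$ from the source and the unstable features from the target conditional. Like Bai et al., we require $\breve q\in\mathcal Q_\rho$ and finite second moments, and write $C_{\rm br}(w)=|R_q(w)-R_{\breve q}(w)|$.

Suppose $v$ minimizes $R_p$ over $\mathcal S$, with value $R^*$. Define

$$
\mathcal E(w)=\sup_{q'\in\mathcal Q_\rho}R_{q'}(w)-R^*,\qquad
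\Phi_\rho(w)=R_p(w)-R^*+\rho\|P_{\mathcal U}w\|.
$$

Since $\varphi$ is 1-Lipschitz, Cauchy–Schwarz gives their risk decomposition:

$$
R_q(w)\le R^*+C_{\rm br}(w)+\mathcal E(w),\qquad \mathcal E(w)\le\Phi_\rho(w).\tag{1}
$$

Every bound on $\Phi_\rho$ is therefore a target-risk bound.

**Source parameters.** Fix positive numbers $L\ge\|\mathbb E_pzz^\top\|^{1/2}$ and $B\ge\|v\|$. Then $R_p$ is $L$-Lipschitz. Let $\mu\ge0$ be such that $R_p$ is $\mu$-strongly convex on $\{s\in\mathcal S:\|s\|\le2B\}$.

This adds no assumption, because $\mu=0$ is allowed. A positive $\mu$ exists exactly when $v$ is unique, since both properties say that $s^\top\mathbb E_p[zz^\top]s>0$ for all nonzero $s\in\mathcal S$. Comparing directional derivatives at the ends of a diameter of the ball gives $\mu B\le L/2$. We write

$$
\psi(x)=\min\{B\sqrt x,\ x/\mu\},\qquad\text{with }x/0=\infty.
$$

## 3 Fitting and Correcting the Projected Predictor

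**Fit.** Let $P_r$ project onto the top $r$ eigenvectors of $\widetilde\Sigma=k^{-1}\sum_j\delta_j\delta_j^\top$, taken from one ordered eigenbasis. Define

$$
\hat w_{r,\lambda}\in\arg\min_{P_rw=0}F(w),\qquad F(w)=R_p(w)+\tfrac\lambda2\|w\|^2 .
$$

The case $\lambda=0$ is the estimator analyzed by Bai et al. They also use a ridge penalty in their controlled experiments. Let $v_\lambda$ minimize $F$ over $\mathcal S$, with $v_0=v$.

**Correct.** Given a pilot predictor $w$ and a second bank of pairs, proceed in three steps.

1. Form $\mathcal V=\operatorname{range}(P_m)+\mathbb Rw$.
2. Project the second bank onto $\mathcal V$, and let $Q$ project onto the top $m$ eigenvectors of its pair covariance there.
3. Return $w^+=w-Qw$.

The pilot can exploit errors in the first bank. The second bank has independent errors, and it only has to locate the unstable directions inside $\mathcal V$.

**Obtaining two banks.** Any collection that splits into two halves, each with weakest signal of order $g$, will do. For Gaussian noise with known $\sigma$, no splitting condition is needed. With independent $\zeta_j\sim N(0,I)$, the banks $(\delta_j+\sigma\zeta_j)_j$ and $(\delta_j-\sigma\zeta_j)_j$ are independent and have noise covariance $2\sigma^2I$. This device, known as data fission (Leiner et al., 2025), at most doubles $\varepsilon$.

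## 4 Theoretical Analysis

Appendix A proves the upper bounds and Appendix B the lower bounds.

### 4.1 How much subspace error does one direction see?

**Proposition 1 (Directional error).** *Under Assumption 2, suppose $\alpha\le1/3$ and fix $s_0\in\mathcal S$. With probability at least $1-\eta$, there is a linear map $A:\mathcal U\to\mathcal S$ such that $\operatorname{range}(P_m)=\{u+Au:u\in\mathcal U\}$ and*

$$
\|P_m-P_{\mathcal U}\|\le\|A\|\le\alpha,\qquad \|A^\top s_0\|\le(\beta+\alpha^2)\|s_0\|.
$$

A fixed direction thus feels $d$ only at second order. The fitted predictor depends on $A$, so we must also control how far it moves from a fixed direction.

### 4.2 A sharper finite-pair guarantee for GRIT

**Theorem 1 (GRIT with sufficient rank).** *Under Assumptions 1–2, let $0\le\lambda\le L/(2B)$ and $\nu=\mu+\lambda$, and suppose $\nu B\ge20L\alpha$. Put*

$$
X_r=L\|(P_r-P_m)v_\lambda\|,\qquad D_r=2\sqrt{X_r/\nu}+4X_r/(\nu B).
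$$

*With probability at least $1-\eta$, for all $m\le r\le d$ and $\rho\ge0$, every minimizer satisfies*

$$
\Phi_\rho(\hat w_{r,\lambda})\le
\underbrace{X_r+(\lambda B+\rho\alpha)D_r}_{\text{(a)}}
+\underbrace{4(L+\rho)B\beta}_{\text{(b)}}
+\underbrace{\frac{8L(L+\rho)\alpha^2+3\lambda^2B^2}{\mu+\lambda}}_{\text{(c)}}.\tag{2}
$$

*On the same event, $\|\hat w_{m,\lambda}\|\le3B$.*

Term (a) charges for removing extra directions and is zero at $r=m$. When $\lambda=0$, $X_r$ is exactly the extra-rank term of Bai et al. Term (b) does not involve $d$. Term (c) accounts for the fit's adaptation to pair noise and for ridge bias.

For comparison, the finite-pair term in their Theorem 2 has order $(L\|v\|+\rho\|\hat w_{r,0}\|)\alpha$ when $\alpha\le1$. For unmodified GRIT at $r=m$, inequality (2) replaces $\sqrt{d/k}$ by $\sqrt{m/k}+d/(\mu k)$. Up to constants, the condition $\mu B\ge20L\alpha$ is the range in which this is a gain. One choice of ridge strength, made without knowing $\mu$, removes that condition.

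**Corollary 2 (No curvature or sample-size condition).** *Under Assumptions 1–2, set $\lambda=20\alpha\sqrt{L(L+\rho)}/B$. Let $\hat w=\hat w_{m,\lambda}$ if $\lambda\le L/(2B)$, and $\hat w=0$ otherwise. With probability at least $1-\eta$,*

$$
\Phi_\rho(\hat w)\le4(L+\rho)B\beta+C\,\psi\big(L(L+\rho)\alpha^2\big),
$$

*where $C$ is universal.*

Even at $\mu=0$, the coefficient of $\sqrt{d/k}$ now grows as $\sqrt\rho$ instead of $\rho$.

### 4.3 Can shift sensitivity be made dimension-free?

**Theorem 3 (Corrected GRIT).** *Under Assumption 1, let two independent banks each satisfy Assumption 2.*

*(i) Suppose $\alpha\le1/9$, and let $w$ be any pilot chosen without the second bank. With probability at least $1-2\eta$,*

$$
\|P_{\mathcal U}w^+\|\le3\beta\|w\|,\qquad \|w^+-w\|\le2\|P_{\mathcal U}w\|+3\beta\|w\|.
$$

*(ii) For any $\alpha$, take as pilot the predictor of Corollary 2 tuned for radius $2L$. With probability at least $1-2\eta$, simultaneously for all $\rho\ge0$,*

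$$
\Phi_\rho(w^+)\le21(L+\rho)B\beta+C\,\psi(L^2\alpha^2).
$$

The shift radius and the ambient dimension now occur in separate terms, and the procedure does not need to know $\rho$. Part (i) also covers pilots fitted on finite labeled samples or with other objectives.

### 4.4 Minimax target risk

Normalize $L=B=1$. An *instance* consists of a source, a subspace, signals, and noise laws satisfying Section 2 with the given parameters. A *procedure* may be randomized. It sees the parameters, the pairs, and the entire source law.

Let $\mathfrak M_K$ be the infimum of the $x$ for which some procedure has $\Pr\{\mathcal E(\hat w)>x\}\le1/20$ on every instance. Define $\mathfrak M_{\rm G}$ in the same way using only Gaussian noise.

**Theorem 4 (Minimax rates).** *Let $d\ge2m+2$, $k\ge64m$, $\rho\ge1$, and $0\le\mu\le1/500$. For all $g,\sigma>0$,*

$$
\mathfrak M_{\rm G}\asymp\min\big\{1,\ \rho\varepsilon\sqrt m+\psi(d\varepsilon^2)\big\}.\tag{3}
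$$

*If $K\ge3$ and $\sigma^2\le g$, then*

$$
\mathfrak M_K\asymp\min\big\{1,\ \rho\varepsilon\sqrt m+\psi(\rho d\varepsilon^2)\big\}.\tag{4}
$$

*The constants are universal in (3) and depend only on $K$ in (4).*

At $\sigma^2=g$, reaching a small excess risk $x$ under Assumption 2 therefore takes

$$
k\asymp\frac{\rho^2m}{x^2}+\frac{\rho d}{x\max\{x,\mu\}}
$$

pairs. The earlier bound asks for order $\rho^2d/x^2$ when the fitted norm is of order one. Under Gaussian noise, the factor $\rho$ disappears from the second term.

The two models differ because Assumption 2 allows a single pair to carry an entire unstable direction while its noise has a random overall scale. No procedure can then tell how much of that pair's length is signal. Under Gaussian noise this obstacle is absent, but the first projection alone still misses the better rate.

**Proposition 2 (Ridge cannot replace the correction).** *Under the conditions of (3) with $m=1$, there is a Gaussian instance on which, with probability at least $1/4$,*

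$$
\mathcal E(\hat w_{1,\lambda})\ge c\min\{1,\psi(\rho d\varepsilon^2)\}\quad\text{for every }\lambda\ge0,
$$

*where $c>0$ is universal.*

## 5 Related Work

**Robustness from pairs and environments.** The model, GRIT, and decomposition (1) are due to Bai et al. (2025). So is the idea of rescaling the pair covariance by the clean signal, which we use in Appendix A.1. Aimoldin et al. (2026) find the exact minimax residual for erasing one mean shift from paired data. Zhou et al. (2026) give minimax rates for recovering an invariant subspace from several environments. Both of these results measure subspace error, whereas Theorem 4 measures the target risk of a predictor.

**Linear forms of singular vectors.** Under Gaussian noise, fixed linear forms of singular vectors are known to fluctuate much less than the vectors themselves, up to a correctable bias (Koltchinskii and Xia, 2016; Li et al., 2021). Proposition 1 is an elementary version of this phenomenon under Assumption 2. Its proof uses classical invariant-subspace arguments (Davis and Kahan, 1970; Stewart, 1973). Randomizing the signals in the lower bound follows Cai and Zhang (2018).

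**Optimization with estimated constraints.** Hong et al. (2017) and Lam and Qian (2019) use held-out data on a low-dimensional family to obtain feasibility guarantees with little dependence on dimension. Our correction applies that principle to a subspace constraint. The choice of $\mathcal V$ keeps its cost in source risk at the minimax order.

## 6 Discussion and Conclusion

Robust prediction can require far fewer pairs than recovering the unstable subspace to the same accuracy. With curvature, the ambient dimension enters only at order $d/k$. With a second bank, it no longer multiplies the shift radius. Bai et al. observe fitted instability decaying roughly as $k^{-1}$ while subspace error decays as $k^{-1/2}$. The $d/k$ term in (8) below is a possible explanation, which we have not tested experimentally.

As in the original theorem, our risk bounds use the population source risk and isotropic pair noise. The optimality claims assume known rank and the normalization and parameter ranges of Theorem 4. For general sub-Gaussian noise with both $\sigma^2/g$ and $\rho$ large, we show only that the minimax rate lies between the expressions in (3) and (4).

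## A Proofs of the Upper Bounds

### A.1 Directional subspace error

**Proof of Proposition 1.** We control the rescaled covariance error on two subspaces and insert both estimates into the invariant-subspace equation. Assume $\|s_0\|=1$. Powers of $\Sigma$ act on $\mathcal U$.

*Step 1: concentration.* Put $E=\widetilde\Sigma-\Sigma-\sigma^2I$ and $W=\Sigma^{-1/2}P_{\mathcal U}+g^{-1/2}P_{\mathcal S}$. For a unit vector $x$, let $x'=Wx$. Then $\|x'\|^2\le1/g$, $\sum_j(x'^\top u_j)^2\le k$, and

$$
x^\top WEWx=\frac2k\sum_j(x'^\top u_j)(x'^\top\xi_j)+\frac1k\sum_j\big[(x'^\top\xi_j)^2-\sigma^2\|x'\|^2\big].
$$

For independent centered $Y_j$, each of the bounds

$$
\Big|\sum_jY_j\Big|\le C\Big(h\sum_j\|Y_j\|_{\psi_2}^2\Big)^{1/2},\qquad
\Big|\sum_jY_j\Big|\le C\max_j\|Y_j\|_{\psi_1}(\sqrt{kh}+h)
$$

holds with probability at least $1-2e^{-h}$ (Vershynin, 2018, Theorems 2.6.2 and 2.8.1). Apply the first to the first sum. Apply the second to the bracketed terms, whose $\psi_1$ norms are at most $CK^2\sigma^2/g$. With probability at least $1-4e^{-h}$, this gives

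$$
|x^\top WEWx|\le C'_K(\varepsilon\sqrt h+\varepsilon^2h).
$$

The unit sphere of an $n$-dimensional subspace has a $1/4$-net with at most $9^n$ points. The norm of a symmetric form on that subspace is at most twice its largest absolute value on the net. Take $h=n\log9+\log(8/\eta)$, once for $\mathbb R^d$ and once for $\mathcal T=\mathcal U\oplus\mathbb Rs_0$. Since $\alpha\le1/3$ and $C_K\ge1$, the term $\varepsilon^2h$ is at most a universal multiple of $\varepsilon\sqrt h$. For $C_K$ large enough, with probability at least $1-\eta$,

$$
\|WEW\|\le\alpha/2,\qquad\|P_{\mathcal T}WEWP_{\mathcal T}\|\le\beta/2.
$$

Let $H=\Sigma+E$ have blocks $M$ on $\mathcal U$, $D$ on $\mathcal S$, and $N:\mathcal U\to\mathcal S$. With $a=\alpha/2\le1/6$, we obtain

$$
\begin{gathered}
\Sigma^{-1/2}M\Sigma^{-1/2}\succeq(1-a)I,\qquad \|D\|\le ag,\\
\|N\Sigma^{-1/2}\|\le a\sqrt g,\qquad \|s_0^\top N\Sigma^{-1/2}\|\le\beta\sqrt g/2 .
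\end{gathered}\tag{5}
$$

*Step 2: the leading subspace is a graph.* The form $H'=H-\frac g2I$ is positive definite on $\mathcal U$ and negative definite on $\mathcal S$. Its positive spectral subspace is therefore $\widehat{\mathcal U}=\operatorname{range}(P_m)$. For $J=P_{\mathcal U}-P_{\mathcal S}$, the matrix $JH'+H'J$ is block diagonal and positive definite.

Let $x$ be an eigenvector of the compression of $J$ to $\widehat{\mathcal U}$, with eigenvalue $\vartheta$. Since $H'x\in\widehat{\mathcal U}$,

$$
0<x^\top(JH'+H'J)x=2\vartheta\,x^\top H'x,
$$

so $\vartheta>0$. Hence $\|P_{\mathcal S}x\|<\|P_{\mathcal U}x\|$ for every nonzero $x\in\widehat{\mathcal U}$. It follows that $\widehat{\mathcal U}$ is the graph of a map $A$ with $\|A\|<1$.

*Step 3: the invariant-subspace equation.* Since $H$ preserves the graph, $AM=N+DA-AN^\top A$. Multiply on the left by $s^\top$, for a unit $s\in\mathcal S$, and on the right by $\Sigma^{-1/2}$. Writing $t=\|s^\top A\Sigma^{1/2}\|$, the bounds (5) give

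$$
(1-a)t\le\|s^\top N\Sigma^{-1/2}\|+a\sqrt g\,\|A\|+at.
$$

Because $t\ge\sqrt g\,\|A^\top s\|$,

$$
(1-2a)\|A^\top s\|\le g^{-1/2}\|s^\top N\Sigma^{-1/2}\|+a\|A\|.
$$

The supremum over $s$ gives $\|A\|\le a/(1-3a)\le\alpha$. Taking $s=s_0$ then gives $\|A^\top s_0\|\le\frac34(\beta+\alpha^2)$. Finally, the two projectors have equal rank, so $\|P_m-P_{\mathcal U}\|=\|(I-P_m)P_{\mathcal U}\|\le\|A\|$. ∎

### A.2 Localizing the fitted predictor

**Proof of Theorem 1.** Moving a distance $x$ from the stable optimum gains at most $L\alpha x$ through the tilted constraint, but costs order $\nu x^2$. Comparing the two confines the fit to a small neighborhood of a fixed vector.

*Step 1: deterministic facts.* The hypotheses and $\mu B\le L/2$ give $\nu B\le L$ and $\alpha\le1/20$. From $F(v_\lambda)\le F(v)$ and $R_p(v)\le R_p(v_\lambda)$ we get $\|v_\lambda\|\le B$. Strong convexity and stationarity yield $\nu\|v-v_\lambda\|^2\le\lambda v^\top(v-v_\lambda)$, so $\|v-v_\lambda\|\le\lambda B/\nu$.

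For $s\in\mathcal S$ and $x=\|s-v_\lambda\|$,

$$
F(s)-F(v_\lambda)\ge\tfrac\nu2\,x\min\{x,B\}.\tag{6}
$$

For $x\le B$ this is strong convexity. Convexity along rays from $v_\lambda$ extends it to $x>B$.

*Step 2: feasibility and optimality.* Work on the event of Proposition 1 for the deterministic vector $s_0=v_\lambda$. Put

$$
\ell=B(\beta+\alpha^2),\qquad \omega=B\beta+2L\alpha^2/\nu.
$$

Then $\ell\le2B\alpha$ and $\ell+L\alpha^2/\nu\le\omega$.

Write $w=\hat w_{r,\lambda}=s+u$ with $s\in\mathcal S$ and $u\in\mathcal U$, and let $x=\|s-v_\lambda\|$. Orthogonality to the graph of $A$ means $u=-A^\top s$. Therefore $\|u\|\le\ell+\alpha x$.

Likewise $v_\lambda-A^\top v_\lambda\in\ker P_m$, so $\|P_mv_\lambda\|\le\ell$. The vector $(I-P_r)v_\lambda$ is feasible and no longer than $v_\lambda$. Thus

$$
F(w)\le F(v_\lambda)+L\ell+X_r.\tag{7}
$$

Combining (6), (7), and $F(s)\le F(w)+L\|u\|$ gives

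$$
\tfrac\nu2\,x\min\{x,B\}\le2L\ell+X_r+L\alpha x.
$$

*Step 3: localization.* If $x>B$, the right side is at most $5L\alpha x+X_r\le\nu Bx/4+X_r$. Hence $x\le4X_r/(\nu B)$. If $x\le B$, use $L\alpha x\le\nu x^2/4+L^2\alpha^2/\nu$ to obtain $\nu x^2/4\le2L\omega+X_r$. In both cases,

$$
x\le3\sqrt{L\omega/\nu}+D_r,\qquad \|P_{\mathcal U}w\|\le\ell+\alpha x\le4\omega+\alpha D_r.\tag{8}
$$

When $r=m$, we have $X_r=0$ and the first case is impossible. Then $\|s\|\le2B$, and $\|w\|\le(1+\alpha)\|s\|\le3B$.

*Step 4: source risk.* By (7), $F(v_\lambda)\le F(v)$, and $\|w\|\ge\|s\|$,

$$
\begin{aligned}
R_p(w)-R^*&\le L\ell+X_r+\tfrac\lambda2(\|v\|^2-\|s\|^2)\\
&\le L\ell+X_r+\lambda B(\lambda B/\nu+x)\\
&\le X_r+\lambda BD_r+3L\omega+3\lambda^2B^2/\nu .
\end{aligned}
$$

The second line uses $\|v\|^2-\|s\|^2\le2v^\top(v-s)$. The third uses (8) and $2\lambda B\sqrt{L\omega/\nu}\le\lambda^2B^2/\nu+L\omega$. Adding $\rho$ times the second bound in (8) proves (2). ∎

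**Proof of Corollary 2.** Put $\Gamma=L(L+\rho)$. If $\lambda\le L/(2B)$, Theorem 1 applies because $\lambda B\ge20L\alpha$. Term (c) equals $1208\,\Gamma\alpha^2/(\mu+\lambda)$, which is at most $1208\,\psi(\Gamma\alpha^2)$.

Otherwise $\Gamma\alpha^2>L^2/1600$. Together with $\mu B\le L/2$, this gives $\psi(\Gamma\alpha^2)\ge LB/800$. The claim follows from $\Phi_\rho(0)\le LB$. ∎

### A.3 The second projection

**Proof of Theorem 3.** Conditional on the first bank and the pilot, the correction is an instance of the same estimation problem in dimension at most $m+1$.

On the first-bank event of Proposition 1, every $u\in\mathcal U$ lies within $\alpha\|u\|$ of $\mathcal V$. Put $\mathcal U'=P_{\mathcal V}\mathcal U$. The map $P_{\mathcal V}:\mathcal U\to\mathcal U'$ then has singular values in $[2^{-1/2},1]$, and so does its adjoint $P_{\mathcal U}:\mathcal U'\to\mathcal U$. Any vector of $\mathcal V$ orthogonal to $\mathcal U'$ is orthogonal to $\mathcal U$. Consequently

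$$
2^{-1/2}\|P_{\mathcal U'}x\|\le\|P_{\mathcal U}x\|\le\|P_{\mathcal U'}x\|\qquad(x\in\mathcal V).\tag{9}
$$

The projected second bank therefore satisfies Assumption 2 in $\mathcal V$, with unstable space $\mathcal U'$, signal bound $g/2$, and the same $\sigma$ and $K$. Halving $g$ at most doubles $\varepsilon$.

If $\dim\mathcal V=m+1$, the value of $\alpha$ for this problem is at most $2\sqrt2\,\beta\le1/3$. Proposition 1 gives $\|Q-P_{\mathcal U'}\|\le3\beta$ with conditional probability at least $1-\eta$. If $\dim\mathcal V=m$, then $Q=P_{\mathcal U'}$. Since $Qw^+=0$, inequality (9) yields

$$
\|P_{\mathcal U}w^+\|\le\|(P_{\mathcal U'}-Q)w^+\|\le3\beta\|w\|,\qquad
\|Qw\|\le\sqrt2\,\|P_{\mathcal U}w\|+3\beta\|w\|.
$$

This proves (i). Because $R_p$ is $L$-Lipschitz, it also gives

$$
\Phi_\rho(w^+)\le\Phi_{2L}(w)+3(L+\rho)\beta\|w\|.
$$

For (ii), suppose first that Corollary 2 uses the ridge fit. Then $\alpha\le1/20$. One first-bank event gives the subspace bound, $\|w\|\le3B$, and $\Phi_{2L}(w)\le12LB\beta+C\psi(3L^2\alpha^2)$. Substitution and $\psi(3x)\le3\psi(x)$ prove the claim. If Corollary 2 returns zero, then $w^+=0$ and $\Phi_\rho(0)=\Phi_{2L}(0)$, so its bound applies directly. ∎

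## B Statistical Optimality

Throughout this appendix, $L=B=1$, $\rho\ge1$, and $c>0$ denotes a universal constant that may change. We write $w_1=e_1^\top w$. Each construction keeps the source fixed while varying $\mathcal U$, so knowing the source reveals nothing about which subspace is present.

### B.1 A source with adjustable curvature

Let $\theta=1/250$ and $0<\tau\le1$. Define $p_\tau$ by

$$
z=\tfrac12(\chi,\tau\zeta),\qquad\mathbb E[y\mid z]=\theta\chi,
$$

where $\chi$ is a uniform sign and $\zeta\sim N(0,I_{d-1})$ is independent of it.

**Lemma 1 (Risk under the hard source).** *Suppose $a=\|P_{\mathcal S}e_1\|\in(0,\tau^2]$. Then $(p_\tau,\mathcal S)$ satisfies the source conditions with $L=B=1$ and any $\mu\le\tau^2/500$. Its stable optimum is $v=bP_{\mathcal S}e_1/a$, where $b\in[\theta a/\tau^2,1]$ depends only on $a$ and $\tau$. For every $w$,*

$$
\mathcal E(w)\ge c\min\{\tau^2,\ \tau^2\|w-v\|^2+\rho\|P_{\mathcal U}w\|\},\tag{10}
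$$

$$
\rho\|P_{\mathcal U}w\|\ge\theta w_1/2\quad\Longrightarrow\quad\mathcal E(w)\ge\theta^2a^2/(4\tau^2).\tag{11}
$$

**Proof.** We locate the stable optimum and then evaluate two explicit targets. We have $\tau^2I/4\preceq\mathbb Ezz^\top\preceq I/4$ and

$$
R_p(w)=\log2-\theta w_1/4+\mathbb E\log\cosh(w^\top z/2).\tag{12}
$$

*Curvature.* If $\|w\|\le2$, then $\Pr(|w^\top z|>4)\le1/16$. Also $\mathbb E(x^\top z)^4\le3(\mathbb E(x^\top z)^2)^2$ for all $x$. By Cauchy–Schwarz, the event $|w^\top z|\le4$ carries at least half of $\mathbb E(x^\top z)^2$. Since $\varphi''(t)=1/(4\cosh^2(t/2))$,

$$
\nabla^2R_p(w)\succeq\frac{\tau^2}{32\cosh^22}\,I\succeq\frac{\theta\tau^2}{2}\,I.
$$

*Stable optimum.* For $s\in\mathcal S$ with $\|s\|\le2$, it follows that $R_p(s)-\log2\ge\frac\theta4\|s\|(\tau^2\|s\|-a)$. By convexity, a unique stable optimum exists and has norm at most one.

The risk (12) depends only on $w_1$ and $\|w\|$, and increases strictly with $\|w\|$ at fixed $w_1$. Thus $v=bP_{\mathcal S}e_1/a$, with $b$ determined by $a$ and $\tau$. Evaluating at $2\theta P_{\mathcal S}e_1/\tau^2$, and using $\log\cosh t\le t^2/2$ and $a\le\tau$, gives

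$$
\log2-R^*\ge\theta^2a^2/(4\tau^2).
$$

Together with (12), this forces $v_1=ab\ge\theta a^2/\tau^2$.

*Targets.* Let $\bar u=P_{\mathcal U}w/\|P_{\mathcal U}w\|$, or zero if $P_{\mathcal U}w=0$. Since $\varphi(t)\ge\log2-t/2$, the shift $\Delta=-\rho y\bar u$ gives risk at least $\log2-\theta w_1/4+\rho\|P_{\mathcal U}w\|/2$. This proves (11).

The shift $\Delta=-P_{\mathcal U}z-\frac\rho2y\bar u$ is also admissible, because $\|x^\top\Delta\|_{L^2}\le\frac12+\frac\rho2\le\rho$ for unit $x\in\mathcal U$. With $s=P_{\mathcal S}w$, convexity of $\varphi$ gives

$$
\mathcal E(w)\ge R_p(s)-R^*+\tfrac\rho2\|P_{\mathcal U}w\|\;\mathbb E\big[(1+e^{ys^\top z})^{-1}\big].
$$

If $\|s-v\|>1$, this is at least $\theta\tau^2/4$, as in (6). Otherwise $\|s\|\le2$, so the expectation is at least $\frac{15}{16}(1+e^4)^{-1}$, while $R_p(s)-R^*\ge\theta\tau^2\|s-v\|^2/4$. Now (10) follows from $\rho\|P_{\mathcal U}w\|\ge\tau^2\min\{1,\|P_{\mathcal U}w\|^2\}$. ∎

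### B.2 Testing between nearby subspaces

**Lemma 2 (Gaussian testing bound).** *Let $k\ge64m$ and $n\ge1$. Take at least $16^n$ subspaces $\mathcal U_i$ of dimension $m$, with $\|P_{\mathcal U_i}-P_{\mathcal U_j}\|_F^2\le n\varepsilon^2/8$ for all $i,j$. For any estimator of $i$, there are an index and fixed signals satisfying Assumption 2 for which it errs with probability at least $1/2$ under Gaussian noise.*

**Proof.** We apply Fano's inequality with random signals and then fix a realization. Draw $i$ uniformly, and draw $u_j\sim N(0,4gP_{\mathcal U_i})$ independently. The Kullback–Leibler divergence between two of the resulting data laws is

$$
\frac{4kg^2}{\sigma^2(4g+\sigma^2)}\|P_{\mathcal U_i}-P_{\mathcal U_j}\|_F^2\le\frac n2.
$$

Fano's inequality gives error probability at least $1-(n/2+\log2)/(n\log16)>0.56$.

A $k\times m$ standard Gaussian matrix has least singular value below $\sqrt k-\sqrt m-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $t=3\sqrt m$ shows that $\Sigma\succeq gP_{\mathcal U_i}$ fails with probability below $0.02$. Some admissible realization therefore has conditional error probability at least $1/2$. ∎

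By a volume comparison, the unit ball of $\mathbb R^n$ contains $16^n$ points at mutual distance at least $1/16$. Lifting them to a hemisphere gives such a set on the unit sphere of $\mathbb R^{n+1}$.

### B.3 Proof of the minimax rates

**Proof of Theorem 4.** The upper bounds follow from (1) with $\eta=1/40$. Use Corollary 2 for (4), Theorem 3 with data fission for (3), and $\mathcal E(0)\le\log2$ for the cap.

For the lower bounds, fix a procedure with output $w$. It suffices to obtain each summand, capped at one, from a separate construction. The first two constructions use Gaussian noise, which is admissible for $K\ge3$.

*Step 1: the term $\rho\varepsilon\sqrt m$.* Take $\tau=1$ and an $m$-dimensional subspace $\mathcal H\perp e_1$. Let $\gamma=\min\{1,\varepsilon\sqrt m/8\}$. Let $h$ range over $16^m$ points of $\mathcal H$ with norm at most $\gamma$ and separation $\gamma/16$. Define

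$$
\mathcal U_h=\{x+(h^\top x)e_1:x\in\mathcal H\}.
$$

This is the orthogonal complement of $e_1-h$ in $\mathbb Re_1\oplus\mathcal H$. Hence $\|P_{\mathcal U_h}-P_{\mathcal U_{h'}}\|_F^2\le2\|h-h'\|^2\le8\gamma^2$. Also $a^2=(1+\|h\|^2)^{-1}\ge1/2$, so $v_1\ge\theta/2$.

Set $\hat h=-P_{\mathcal H}w/w_1$, or zero if $w_1\le0$. Apply Lemma 2 with $n=m$ to the packing point nearest $\hat h$. On some instance, $\|\hat h-h\|\ge\gamma/32$ with probability at least $1/2$. On that event, either $w_1\le\theta/4$, which gives $\|w-v\|\ge\theta/4$, or

$$
\sqrt2\,\|P_{\mathcal U_h}w\|\ge\|P_{\mathcal H}w+w_1h\|\ge\theta\gamma/128.
$$

In both cases, (10) gives $\mathcal E(w)\ge c\min\{1,\rho\varepsilon\sqrt m\}$.

*Step 2: the term $\psi(d\varepsilon^2)$.* Decompose $\mathbb R^d=\mathbb Re_1\oplus\mathcal U_0\oplus\mathcal T$ orthogonally, with $\dim\mathcal U_0=m-1$. Put

$$
n=d-m-1\ge d/2,\qquad a=\min\{1/2,\varepsilon\sqrt n/8\},\qquad\tau^2=\max\{a,500\mu\}.
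$$

Let $f$ range over $16^n$ unit vectors of $\mathcal T$ with separation $1/16$, and define

$$
\mathcal U_f=\mathbb R\big(\sqrt{1-a^2}\,e_1-af\big)\oplus\mathcal U_0 .
$$

The squared Frobenius distances between these projectors are at most $8a^2$. By Lemma 1, the stable optima are $v_f=b(ae_1+\sqrt{1-a^2}\,f)$, with a common $b$. They have separation at least $b/32$.

Apply Lemma 2 to the $v_f$ nearest $w$. On some instance, $\|w-v_f\|\ge b/64$ with probability at least $1/2$. Then (10) gives

$$
\mathcal E(w)\ge c\tau^2b^2\ge ca^2/\tau^2\ge c\min\{1,\psi(d\varepsilon^2)\}.
$$

Steps 1 and 2 prove (3).

*Step 3: the term $\psi(\rho d\varepsilon^2)$.* We couple two instances that produce identical data but require different predictors. Keep the decomposition from Step 2, and now let $n=\dim\mathcal T\ge3$. Use the noise

$$
\xi_j=\sigma\big(P_{\mathcal T^\perp}\zeta_j+\sqrt2\,\iota_jP_{\mathcal T}\zeta_j\big),
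$$

where the $\zeta_j\sim N(0,I_d)$ and the uniform $\iota_j\in\{0,1\}$ are all independent. Its covariance is $\sigma^2I$. Given $\iota_j$, each unit marginal is Gaussian with variance at most $2\sigma^2$, so $K=3$ is valid. Put

$$
\gamma=\min\Big\{\frac1{12},\ \sigma\sqrt{\frac{\rho n}{kg}}\Big\},\qquad
\Lambda=\frac{\sigma\sqrt{\rho n}}{\gamma}\ge\sqrt{kg},\qquad
\tau^2=\max\{12\gamma,500\mu\}.
$$

For $h\in\mathcal T$, let $\mathcal U_h=\mathbb R(e_1-h)\oplus\mathcal U_0$. The first signal is $\Lambda(e_1-h)$. The next $m-1$ signals are $\Lambda$ times an orthonormal basis of $\mathcal U_0$, and the rest are zero. Assumption 2 holds.

Call $h$ *typical* if $\gamma/7\le\|h\|\le12\gamma$. For typical $h$, Lemma 1 applies with $a=\|h\|/\sqrt{1+\|h\|^2}\in[\gamma/10,\tau^2]$.

The only part of the data that depends on $h$ or $\iota_1$ is

$$
Z=-P_{\mathcal T}\delta_1/\Lambda=h+\iota_1\xi',\qquad \xi'\sim N\Big(0,\frac{2\gamma^2}{\rho n}I_{\mathcal T}\Big).
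$$

Let $Y$ collect the remaining data and the procedure's randomness. It is independent of $(\iota_1,\xi')$.

Independently draw $h^{(1)}\sim N\big(0,(4-2/\rho)\gamma^2I_{\mathcal T}/n\big)$, and set $h^{(0)}=Z=h^{(1)}+\xi'$. For each $i\in\{0,1\}$, the law of $(Z,Y)$ given $h^{(i)}=h$ is the data law of instance $h$ conditioned on $\iota_1=i$.

Markov's inequality applied to $\chi_n^2/n$ and to $n/\chi_n^2$, whose mean is at most $3$, gives $\chi_n^2/n\in[1/96,32]$ with probability at least $15/16$. Hence both $h^{(i)}$ are typical with probability at least $7/8$.

Say that $w=w(Z,Y)$ *succeeds* for $h$ if $\rho\|P_{\mathcal U_h}w\|<\theta w_1/2$. For typical $h$, success implies $w_1>0$ and $|w_1-h^\top w|<\theta w_1/\rho$. If both $h^{(i)}$ are typical and $w$ succeeds for both, then $Z^\top w>w_1/2$ and

$$
\xi'^\top w<2\theta w_1/\rho<Z^\top w/(2\rho).
$$

Given $(Z,Y)$, however, $\xi'^\top w$ is Gaussian with mean $Z^\top w/(2\rho)$. The last display thus has probability at most $1/2$.

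It follows that, for some $i$, the vector $h^{(i)}$ is typical and $w$ fails for it with probability at least $3/16$. Since $\Pr(\iota_1=i)=1/2$, some fixed typical $h$ has unconditional failure probability at least $3/32>1/20$. On failure, (11) gives

$$
\mathcal E(w)\ge c\gamma^2/\tau^2\ge c\min\{1,\psi(\rho d\varepsilon^2)\}.
$$

The last step uses $n\ge d/2$ and $\varepsilon^2\le2\sigma^2/(kg)$, which holds for $\sigma^2\le g$. Steps 1 and 3 prove (4). ∎

### B.4 The limit of a single projection

**Proof of Proposition 2.** We show that GRIT's angular error gives its fit enough unstable weight to trigger (11). Let $\hat u$ be the top unit eigenvector of $\widetilde\Sigma$, and let $\phi$ be its angle with the true unstable line.

Take $a$ and the lines $\mathcal U_f$ from Step 2 above. Their projectors have operator-norm separation at least $a/(16\sqrt2)$. Applying Lemma 2 to the nearest line gives signals for which $\sin\phi\ge a/50$ with probability at least $1/2$.

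Put $a'=\min\{1/2,\sqrt\rho\,a/50\}$. Rotate these signals onto the line spanned by a unit vector $u$ with $e_1^\top u=\sqrt{1-a'^2}$. Gaussian noise is rotation invariant, so the law of $\phi$ is unchanged. Use the source $p_\tau$ with $\tau^2=\max\{a',500\mu\}$.

Write $\hat u=u\cos\phi+s\sin\phi$ with a unit vector $s\perp u$. Reflecting the stable part of the noise preserves $\phi$ and reverses $s$. Thus $\sin\phi\ge a/50$ and $e_1^\top s\le0$ hold together with probability at least $1/4$. Work on this event.

By (12), for every $\lambda\ge0$ the fit has the form $w=t\big(e_1-(e_1^\top\hat u)\hat u\big)$ with $t\ge0$. Therefore

$$
w_1=t\big(1-(e_1^\top\hat u)^2\big)\le t(a'+\sin\phi)^2\le4\rho t\sin^2\phi,
$$

$$
u^\top w=t\big((e_1^\top u)\sin^2\phi-(e_1^\top s)\sin\phi\cos\phi\big)\ge\tfrac12t\sin^2\phi .
$$

Hence $\rho\|P_{\mathcal U}w\|\ge w_1/8\ge\theta w_1/2$. By (11),

$$
\mathcal E(w)\ge ca'^2/\tau^2\ge c\min\{1,\psi(\rho d\varepsilon^2)\}.\qquad∎
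$$
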